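# Collision Probabilities Determine the Unavoidable Degree Bias of Node Classifiers on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) tend to misclassify low-degree nodes more often than high-degree nodes. Subramonian, Kang and Sun bounded the error of linearized GNNs in terms of random walk collision probabilities, and proposed that these probabilities are more fundamental than degree. An upper bound for particular models cannot tell us whether the bias is avoidable. We prove matching upper and lower bounds over all classifiers, node by node, on an arbitrary graph.

We assume that unexpected heterophilic edges occur at a small rate $\varepsilon$ and are weakly correlated. The minimax error of a node with a mostly homophilic neighborhood is then $\varepsilon$ times a local sum of collision probabilities, up to constant factors in the error and in the neighborhood size. Moreover, a single label distribution forces this error at all nodes simultaneously, up to a logarithmic factor that we show is necessary. The sum has order $1/d$ at nodes whose degree $d$ exceeds an explicit threshold, and degree does not determine it below that threshold. A sandpile filter attains the optimum, whereas random walk and symmetric filters can fail at every depth. When edges fail independently, we show that a minimum cut replaces the collision sum.

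## 1 Introduction

GNNs are used to classify documents, products and users. Their mistakes fall disproportionately on nodes with few links [2], such as rarely cited authors and new sellers. Dozens of methods try to close this gap. To judge them, we need to know how much of the gap any method could close.

Subramonian, Kang and Sun [1] gave an analysis of degree bias that applies to an arbitrary graph. For linearized GNNs, they bound the error of a node using the probability that two random walks from it end at the same place. Their work leaves three questions open:

1. Is there a corresponding lower bound?
2. How is collision probability rigorously related to degree (their Appendix K)?
3. Which graph filter serves low-degree nodes best?

We answer these questions in an extension of their model that allows random labels. We define a quantity $\rho_i(k)$ which, up to a factor of two, is their degree-discounted collision sum for walks confined to the worst set of $k$ nodes around $i$. Our main result (Theorem 4) is that

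$$\text{minimax error at node } i\;\asymp\;\varepsilon\,\rho_i(\Theta(m)),$$

where $m$ is roughly the number of feature vectors needed to identify a class reliably. The lower bound covers every architecture, training procedure and data augmentation.

Degree bias compares different nodes of the same dataset, so a separate hard instance for each node would not establish it. Our central construction (Theorem 3) is one label distribution that is hard for all nodes at once. We also treat independent edge failures (Theorem 5), separate the standard filters from the optimum (Theorem 6), and derive a roadmap for mitigation.

## 2 Background and Related Work

The survey in [1] organizes the proposed explanations of degree bias. Four of them concern us:

- **(H1)** Low-degree neighborhoods are less informative.
- **(H2)** Hubs dominate training.
- **(H3)** Depth amplifies the influence of hubs.
- **(H4)** Hubs lie closer to labeled nodes.

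Existing theory either bounds the error of a particular model, assumes a random graph model, or aggregates the error over nodes (Table 1). To our knowledge, no earlier result determines the optimal misclassification probability of individual nodes on an arbitrary graph.

**Table 1.** The closest theoretical results.

| Papers | Setting | Result |
|---|---|---|
| [1] | Any graph, linearized GNNs | Node-level upper bounds |
| [3], [4] | Block models, graph convolution | Class separation improves with degree |
| [5], [6] | Sparse block models | Locally Bayes-optimal message passing and the value of depth |
| [7], [8] | Function estimation on graphs | Risk averaged over nodes |
| [9] | Any graph, online prediction | Total mistakes characterized by resistance-weighted cut size, up to logarithms |

We borrow several tools. Our filter is the divisible sandpile [10], known in local clustering as 2-norm flow diffusion [11]. Representing electrical flows by random paths, and potentials by level sets, is classical [12], [13]. Theorem 5 uses the divide-and-color model [14] and a standard count of connected sets [15].

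## 3 Preliminaries

All proofs are in Appendix A. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N$ nodes and degrees $d_j$. Its Laplacian is $\Delta=D-A$, and its standard filters are $P_{\rm rw}=D^{-1}A$ and $P_{\rm sym}=D^{-1/2}AD^{-1/2}$. We write $\delta_i$ for the indicator vector of node $i$, and $\partial T$ for the set of edges with exactly one endpoint in $T$. For an edge $e=\{a,b\}$, let $\nabla_e f=|f_a-f_b|$.

A *classifier* $\mathcal M$ is any, possibly randomized, function of the graph, all node features, and the labels of a fixed training set $S$. The set $S$ may be empty. Test nodes form $U=\mathcal V\setminus S$, and $\mathrm{err}_i(\mathcal M)$ is the probability of mislabeling $i\in U$.

**Labels.** There are $C\ge2$ classes. The labels $Y$ are drawn jointly with a set of *unreliable* edges, with indicators $B_e$, which contains every edge whose endpoints have different labels. For $0<\varepsilon<1$, the law is *$\varepsilon$-admissible* if

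$$\mathrm{Var}\Big[\sum_e w_eB_e\Big]\le\varepsilon\|w\|_2^2\qquad\text{for all }w\in\mathbb R^{\mathcal E}.\tag{1}$$

Given any reference labeling $y$, let $\mathcal P(y,\varepsilon)$ be the set of admissible laws with $\mathbb E B_e\le\varepsilon$ on each edge whose endpoints agree under $y$. Thus $y$ may carry any amount of heterophily, and $\varepsilon$ controls the rest. Neither condition mentions degrees.

The fixed labeling $Y=y$ of [1] lies in $\mathcal P(y,\varepsilon)$. So does every law with independent $B_e\sim\mathrm{Bernoulli}(\varepsilon)$. This includes the ferromagnetic Potts model with coupling $J$ on any graph, with $\varepsilon=C/(\exp(J)+C-1)$, because its random-cluster representation dominates independent percolation [16].

**Features.** As in [1], the features $X_j\sim\mathcal D_{Y_j}$ are independent given $(Y,B)$. Our lower bounds depend on

$$\kappa=\max_{c,c'}\log\int\Big(\frac{d\mathcal D_{c'}}{d\mathcal D_c}\Big)^2d\mathcal D_c .$$

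Our upper bounds use a score map $s$ with mean $\mathrm{onehot}(c)$ under $\mathcal D_c$. We assume that each centered difference $\zeta$ of two coordinates of $s$ satisfies $\mathbb E\exp(t\zeta)\le\exp(\sigma^2t^2)$ for all $t$. For Gaussian features $\mathcal D_c=\mathcal N(\mathrm{onehot}(c),\sigma^2I)$, we take $s(x)=x$, and $\kappa=2/\sigma^2$.

For a probability vector $q$ on $\mathcal V$, the *$q$-vote* predicts the class with the largest coordinate in

$$\sum_{j\in U}q_j\,s(X_j)+\sum_{j\in S}q_j\,\mathrm{onehot}(Y_j).$$

## 4 Test-Time Degree Bias

For $i\in T\subsetneq\mathcal V$, let $P_T$ and $\Delta_T$ be the principal submatrices of $P_{\rm rw}$ and $\Delta$ on $T$. For walks confined to $T$, the degree-discounted collision probability of [1] becomes

$$\widetilde\alpha^{(l)}_{i,T}=\sum_{j\in T}\frac1{d_j}\big[(P_T^l)_{ij}\big]^2 .$$

The effective resistance from $i$ to the complement of $T$ is

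$$R_T(i)=(\Delta_T^{-1})_{ii}=\max_{f\ne0,\ \mathrm{supp}f\subseteq T}\frac{f_i^2}{\sum_e(\nabla_ef)^2}.\tag{2}$$

For real $1\le k<N$, we define

$$\rho_i(k)=\max\{R_T(i):\ i\in T\subseteq U,\ |T|\le k\}.$$

**Lemma 1.** *We have*

$$\sum_{l\ge0}\widetilde\alpha^{(l)}_{i,T}\le R_T(i)\le2\sum_{l\ge0}\widetilde\alpha^{(l)}_{i,T}.$$

*Moreover, $1/d_i\le\rho_i(k)\le k$. If $k\le d_i$, then $\rho_i(k)\le1/(d_i-k+1)$.*

When $d_i\ge2k$, degree therefore determines $\rho_i(k)$ up to a factor of two. When $d_i$ is smaller than $k$, it does not. If all neighbors of $i$ have degree above $k$, then $d_i$ edge-disjoint paths of length at most two lead out of $T$, so $\rho_i(k)\le2/d_i$. If instead $i$ is attached to $d_i-1$ leaves and one long path, all unlabeled, then $\rho_i(k)\ge k-d_i$.

### 4.1 Sandpile Graph Filter

Fix $i\in U$ and $1<k<N$. Start from $u^{(0)}=0$, hold the entries on $S$ at zero, and update the entries on $U$ by

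$$u^{(l+1)}=\mathrm{ReLU}\Big(P_{\rm rw}u^{(l)}+D^{-1}\big(\delta_i-\tfrac1k\mathbf 1\big)\Big).\tag{3}$$

This is a message-passing layer with a residual input. Intuitively, one unit of mass starts at $i$. Each test node keeps up to $1/k$ and shares the excess among its neighbors.

The iterates converge to a vector $u$ supported on at most $k$ nodes. The *sandpile filter* $q=\delta_i-\Delta u$ is a probability vector with $q_j\le1/k$ on $U$ (Lemma 2). In analogy with the prediction homogeneity of [1], we set

$$\beta_i=1-2\sum_e\nabla_eu\cdot\mathbb EB_e .$$

The sum is the expected number of unreliable edges that the mass crosses.

**Theorem 1.** *Under any $\varepsilon$-admissible law with $\beta_i>0$, the sandpile vote satisfies*

$$\mathrm{err}_i\le\frac{16\,\varepsilon\rho_i(k)}{\beta_i^2}+C\exp\Big(-\frac{\beta_i^2k}{16\sigma^2}\Big).$$

*If $k\le d_i$, then $\rho_i(k)$ can be replaced by $1/d_i$.*

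The second term is feature noise, the mechanism studied in [1]. The sandpile makes this bound the same for all equally homogeneous nodes, whatever their degrees. The first term comes from unreliable edges. We next show that no classifier can remove it.

### 4.2 Arbitrary Classifiers

In the following theorems, the classifier may know $y$, the label law and the feature distributions.

**Theorem 2.** *For every $y$, $i\in U$ and $1\le k<N$, there is a law in $\mathcal P(y,\varepsilon)$ under which every classifier satisfies*

$$\mathrm{err}_i\ge\tfrac14\min\{\varepsilon\rho_i(k),\ \exp(-\kappa k)\}.$$

Suppose the $L$-hop neighborhood of $i$ consists of at most $k$ test nodes. By Lemma 1, $\rho_i(k)$ is then at least the sum $\sum_{l\le L}\widetilde\alpha_i^{(l)}$ in Theorem 3 of [1]. Hence the quantity in their upper bound also gives a lower bound for all models.

The law in Theorem 2 depends on $i$. We cannot simply superpose these laws, since many nodes would use the variance budget (1) of the same edges. The next theorem shares that budget among all nodes.

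**Theorem 3.** *For every $y$ and $K\ge3$, there is one law in $\mathcal P(y,\varepsilon)$ with the following property. For all feature distributions, all classifiers, all $i\in U$ and all $1\le k\le K$ with $k<N$,*

$$\mathrm{err}_i\ge\frac14\min\Big\{\frac{\varepsilon\rho_i(k)}{32\log K},\ \exp(-4\kappa k)\Big\}
\quad\text{and}\quad
\mathrm{err}_i\ge\frac14\min\Big\{\frac{\varepsilon}{4d_i},\ \exp(-\kappa)\Big\}.$$

These bounds already give a degree law for general features. Suppose $\varepsilon\le1/8$, $d_i\ge2$, and at least $7/8$ of the neighbors of $i$ share its class under $y$. Theorem 1 with $k=d_i$ gives $\mathrm{err}_i\le64(\varepsilon+C\sigma^2)/d_i$. Under the law of Theorem 3, the Bayes error of every such node is therefore $\Theta(1/d_i)$, with constants depending only on $\varepsilon$, $\sigma$, $C$ and $\kappa<\infty$.

To obtain absolute constants, we consider Gaussian features in the regime

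$$m:=\sigma^2\log(1/\varepsilon),\qquad16\le m<N/192,\qquad\varepsilon\le\min\{1/C,\ (12m)^{-2}\}.\tag{4}$$

For fixed $\sigma$ and $C$, this holds whenever $\varepsilon$ is small and the graph is large. At node $i$, we use the sandpile with $k_i=\max\{192m,d_i\}$.

We call $i$ *homogeneous* if $\nabla_eu$ sums to at most $1/8$ over the edges whose endpoints disagree under $y$. For constant $y$, every test node is homogeneous. For $d_i\ge192m$, it suffices that $7/8$ of the neighbors share the class of $i$.

**Theorem 4.** *Assume (4), and fix any graph, training set and reference labeling.*

*(a) Every homogeneous test node satisfies*

$$\frac{\varepsilon}{4}\,\rho_i(m/4)\ \le\ \inf_{\mathcal M}\ \sup_{\mathcal P(y,\varepsilon)}\mathrm{err}_i(\mathcal M)\ \le\ 65\,\varepsilon\,\rho_i(192m).$$

*The sandpile vote achieves the upper bound. Its error is at most $65\varepsilon/d_i$ when $d_i\ge192m$.*

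*(b) Under a single law in $\mathcal P(y,\varepsilon)$, every classifier satisfies, at every test node,*

$$\mathrm{err}_i\ge\max\Big\{\frac{\varepsilon}{16d_i},\ \frac{\varepsilon\,\rho_i(m/16)}{128\log m}\Big\}.$$

*(c) The logarithm in (b) is necessary. On arbitrarily large two-dimensional tori with $S=\emptyset$ and constant $y$, all nodes have $\rho_i(m/16)\ge\frac1{16}\log(m/16)$. Yet one classifier has average error at most $61\varepsilon$ under every law in $\mathcal P(y,\varepsilon)$.*

This gives **(H1)** a precise form. It also shows that **(H2)** and **(H3)** are not needed for degree bias to occur, since even the Bayes classifier is biased. Nearby training nodes can reduce $\rho_i$, as **(H4)** suggests. However, the bound $\varepsilon/(16d_i)$ survives even if every other node is labeled.

### 4.3 Independent Edge Failures

Like the analysis in [1], condition (1) controls only second moments. We now suppose that the $B_e$ are independent $\mathrm{Bernoulli}(\varepsilon)$ variables. The labels may be any random coloring that is constant on the clusters of reliable edges. In the *divide-and-color* law, these clusters receive independent uniform labels. Define

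$$F_i=\min_{i\in T\subseteq U}\big(|\partial T|+|T|/m\big).$$

**Theorem 5.** *Assume (4). One classifier satisfies $\mathrm{err}_i\le(C+2)\,\varepsilon^{F_i/16}$ at every test node, under every law with independent edge failures. Under the divide-and-color law, every classifier satisfies $\mathrm{err}_i\ge\frac38\,\varepsilon^{2F_i}$ at every test node.*

Each neighbor of $i$ either lies in $T$ or contributes an edge to $\partial T$. Together with the choice $T=\{i\}$, this gives $d_i/m\le F_i\le d_i+1$. Under independence, the optimal error therefore decays exponentially in the degree on every graph, and a cut determines its exponent.

## 5 Filter-Induced Degree Bias

Standard filters can add a large avoidable error to the unavoidable one.

**Theorem 6.** *There is a sequence of graphs with a degree-one node $i$, and parameters satisfying (4) with $C=2$, $S=\emptyset$ and constant $y$, such that:*

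1. *The worst-case error of the sandpile vote at $i$ tends to $0$.*
2. *For either $P=P_{\rm rw}$ or $P=P_{\rm sym}$, every classifier that depends on the features only through $((P^lX)_i)_{l\ge0}$ has worst-case error at least $1/2-o(1)$ at $i$.*

The second statement covers the linearized models of [1] with any depth and any fixed weights, even with a nonlinear readout. Both filters overweight hubs, so they discard most of the information held by low-degree nodes.

## 6 Principled Roadmap to Address Degree Bias

Our results refine the criteria proposed in [1].

- **Equalizing feature noise.** On every graph, the sandpile achieves $\sum_{j\in U}q_j^2\le1/k$ for every target node. This meets the first criterion of [1].
- **Separating augmentation from acquisition.** Virtual neighbors and inferred edges are functions of the observed data, so they cannot beat Theorem 4. New observations can help. By (2), adding edges or training nodes never increases $\rho_i(k)$.
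- **Comparing each node with its own optimum.** Under the law in Theorem 4(b), consider a classifier with equal error at $i$ and at a homogeneous node $j$ with $d_j\ge192m$. Its error at $j$ is at least $d_j/(1040d_i)$ times the optimum. Across a large degree gap, parity can only be reached by harming the hub.

## 7 Conclusion

Under weakly correlated edge failures, a local sum of collision probabilities determines the minimax error of homogeneous nodes on every graph. One label distribution realizes this error at all nodes, up to a necessary logarithm. Degree bias thus has a component that better filters can remove and a component that only new data can reduce. We discuss limitations in Appendix B.

## Appendix A: Proofs

### A.1 Lemma 1

*Proof.* Let $Q$ be the principal submatrix of $P_{\rm sym}$ on $T$. Its eigenvalues lie in $(-1,1)$, since $\mathcal G$ is connected and $T\ne\mathcal V$. From $(P_T^l)_{ij}=(Q^l)_{ij}\sqrt{d_j/d_i}$, we get

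$$\widetilde\alpha^{(l)}_{i,T}=\frac{(Q^{2l})_{ii}}{d_i},\qquad R_T(i)=\frac1{d_i}\sum_{l\ge0}(Q^l)_{ii}.$$

The odd terms are nonnegative, which gives the first inequality. The second follows by applying $1/(1-x)\le2/(1-x^2)$ to the eigenvalues of $Q$.

The choice $T=\{i\}$ gives $\rho_i(k)\ge1/d_i$. If $|T|\le k$, some path from $i$ leaves $T$ within $k$ steps. Cauchy–Schwarz along this path bounds (2) by $k$. Finally, $i$ has at least $d_i-k+1$ neighbors outside $T$, and each contributes $f_i^2$ to the denominator of (2). ∎

We will also use two standard facts. The matrix $\Delta_T^{-1}$ has nonnegative entries, and by the maximum principle its $j$-th column is largest at $j$.

### A.2 Theorem 1

**Lemma 2.** *The iterates (3) converge to a vector $u$ supported on at most $k$ nodes. The vector $q=\delta_i-\Delta u$ is a probability vector with $q_j\le1/k$ on $U$. Moreover,*

$$\sum_e(\nabla_eu)^2\le\rho_i(k),\qquad\sum_e\nabla_eu\le k,\qquad\sum_{j:Y_j\ne Y_i}q_j\le\sum_e\nabla_eu\cdot B_e.$$

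*If $k\le d_i$, the first two sums are at most $1/d_i$ and $1$, respectively.*

*Proof.* Let $q^{(l)}=\delta_i-\Delta u^{(l)}$, whose entries sum to one. On $U$, the update reads

$$u_j^{(l+1)}=\max\big\{0,\ u_j^{(l)}+(q_j^{(l)}-1/k)/d_j\big\}.$$

The map (3) is monotone and $u^{(1)}\ge u^{(0)}$, so the iterates increase. Hence $u_j^{(l)}>0$ implies $q_j^{(l)}\ge1/k$. Also, $u_j^{(l)}=0$ implies $q_j^{(l)}\ge0$ by definition. The supports therefore increase to a set $T\subseteq U$ with $|T|\le k$. This set contains $i$ because $k>1$.

On $T$, we have $\Delta_Tu^{(l)}\le\delta_i$, so $u^{(l)}\le\Delta_T^{-1}\delta_i$. The iterates thus converge, and the fixed-point equation gives $q_j\le1/k$ on $U$. Furthermore,

$$\sum_e(\nabla_eu)^2=u^\top(\delta_i-q)\le u_i\le R_T(i)\le\rho_i(k).$$

Direct each edge toward its smaller value of $u$ and give it flow $\nabla_eu$. Then $\delta_i(j)+\mathrm{in}(j)=q_j+\mathrm{out}(j)$ at each node $j$. Run a random path from $i$. At $j$, it stops or follows an outgoing edge $e$, with probabilities proportional to $q_j$ and $\nabla_eu$.

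By induction in decreasing order of $u$, the path visits $j$ with probability $q_j+\mathrm{out}(j)$. It therefore uses $e$ with probability $\nabla_eu$ and ends at $j$ with probability $q_j$. Its steps start at distinct nodes of $T$, which gives the second inequality. A path ending at a label other than $Y_i$ must use an unreliable edge, which gives the third.

If $k\le d_i$, then $u^{(1)}=(1-1/k)\delta_i/d_i$ is already a fixed point. This proves the last claim. ∎

**Lemma 3.** *Let $q$ be a probability vector with $q_j\le1/k$ on $U$, and condition on $(Y,B)$. If class $c$ has $q$-weight at least $(1+\gamma)/2$, where $\gamma>0$, then the $q$-vote differs from $c$ with probability at most $C\exp(-\gamma^2k/(4\sigma^2))$.*

*Proof.* For $c'\ne c$, coordinate $c$ of the vote exceeds coordinate $c'$ by at least $\gamma$ in expectation. Since $\sum_{j\in U}q_j^2\le1/k$, the centered difference has moment generating function at most $\exp(\sigma^2t^2/k)$. Apply Chernoff's bound and sum over $c'$. ∎

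*Proof of Theorem 1.* The variable $W=\sum_e\nabla_eu\cdot B_e$ has mean $(1-\beta_i)/2$. By (1) and Lemma 2, its variance is at most $\varepsilon\rho_i(k)$. Chebyshev's inequality gives

$$\mathbb P\big(W>\tfrac12-\tfrac{\beta_i}4\big)\le16\varepsilon\rho_i(k)/\beta_i^2.$$

Outside this event, class $Y_i$ has weight at least $1/2+\beta_i/4$. Apply Lemma 3 with $\gamma=\beta_i/2$. If $k\le d_i$, use the variance bound $\varepsilon/d_i$ instead. ∎

### A.3 Theorem 2

Write $w(\partial T)=\sum_{e\in\partial T}w_e$. We say that a finite measure $\nu$ on nonempty subsets of $U$ has *load at most $a$* if

$$\sum_T\nu(T)\,w(\partial T)^2\le a\|w\|_2^2\qquad\text{for all }w\ge0.$$

We write $\nu[i,k]=\nu\{T:\ i\in T,\ |T|\le k\}$.

**Lemma 4.** *If $\nu$ has load at most $\varepsilon$, there is a law in $\mathcal P(y,\varepsilon)$, depending only on $\nu$ and $y$, under which every classifier satisfies*

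$$\mathrm{err}_i\ge\tfrac14\min\{\nu[i,k],\ \exp(-\kappa k)\}\qquad\text{for all }i\in U,\ k\ge1.$$

*Proof.* Draw independent $n_T\sim\mathrm{Poisson}(\nu(T))$, and set

$$Y=y+\sum_Tn_T\mathbf 1_T\pmod C.$$

Let $B_e$ indicate that the endpoints of $e$ disagree under $Y$.

*Admissibility.* The Poisson Poincaré inequality [17] states that, for bounded $f$,

$$\mathrm{Var}f(n)\le\sum_T\nu(T)\,\mathbb E\big[(f(n+\delta_T)-f(n))^2\big],$$

where $n+\delta_T$ increases $n_T$ by one. Such an increase changes $B_e$ only for $e\in\partial T$. Taking $f=\sum_ew_eB_e$ and applying the load bound to $|w|$ proves (1).

If the endpoints of $e$ agree under $y$, then $\mathbb EB_e\le\nu\{T:e\in\partial T\}$. This is at most $\varepsilon$, by the load bound for the indicator of $e$.

*Error.* Let $p=\min\{\nu[i,k],\exp(-\kappa k)\}\le1$, which we may assume is positive. Split $\nu=\nu'+\nu''$, where $\nu''$ has mass $p$ and is supported on sets of size at most $k$ that contain $i$. Split the Poisson counts accordingly, and reveal the $\nu'$ counts to the classifier. They determine a labeling $y'$.

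With probability $\exp(-p)$, we have $Y=y'$. With probability $p\exp(-p)$, we have $Y=y'+\mathbf 1_T$ with $T\sim\nu''/p$. These two cases agree on $S$ and disagree at $i$.

Let $\Lambda$ be the likelihood ratio of the features in the second case relative to the first, and let $\mathbb E_0$ denote expectation in the first. Then $\mathbb E_0\Lambda=1$. Independence of the features and convexity give $\mathbb E_0\Lambda^2\le\exp(\kappa k)\le1/p$. Since $\min\{1,x\}\ge x-x^2/4$,

$$\mathbb E_0\min\{1,p\Lambda\}\ge p-\tfrac14p^2\,\mathbb E_0\Lambda^2\ge\tfrac34p.\tag{5}$$

Every classifier errs with probability at least $\exp(-p)\,\mathbb E_0\min\{1,p\Lambda\}$, which is at least $p/4$. ∎

**Lemma 5.** *Let $g\ge0$ be a vector on $\mathcal V$. Suppose that for some node $j$, we have $\Delta g\le\delta_j$ on the support of $g$. Then the level sets $T_t=\{v:g_v>t\}$ satisfy, for all $w\ge0$,*

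$$\int_0^\infty w(\partial T_t)^2\,dt\le\|w\|_2^2,\qquad\int_0^\infty t\,w(\partial T_t)^2\,dt\le\sum_{e=\{a,b\}}w_e^2\,\frac{g_a+g_b}2.$$

*Proof.* For $t\ge0$, we have $\sum_{e\in\partial T_t}\nabla_eg=\sum_{v\in T_t}(\Delta g)_v\le1$. By Cauchy–Schwarz,

$$w(\partial T_t)^2\le\sum_{e\in\partial T_t}\frac{w_e^2}{\nabla_eg}.$$

An edge $\{a,b\}$ with $g_a<g_b$ lies in $\partial T_t$ exactly when $g_a\le t<g_b$. Integrate against $dt$ and against $t\,dt$. ∎

*Proof of Theorem 2.* Let $T$ attain $\rho_i(k)$, and let $g=\Delta_T^{-1}\delta_i$, extended by zero. Let $\nu$ be the image of $\varepsilon\,dt$ on $[0,g_i)$ under $t\mapsto T_t$. By Lemma 5, it has load at most $\varepsilon$. All these level sets contain $i$ and lie in $T$, so $\nu[i,k]=\varepsilon g_i=\varepsilon\rho_i(k)$. Apply Lemma 4. ∎

### A.4 Theorem 3

*Proof.* For $\mu>0$, let $\Gamma_\mu=(\Delta_U+\mu I)^{-1}$, extended by zero on $S$. This matrix is symmetric and has nonnegative entries. Since $\Delta_U\mathbf 1\ge0$,

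$$\sum_j\Gamma_\mu(a,j)\le1/\mu\qquad\text{for every }a.\tag{6}$$

Moreover, $\frac{d}{d\mu}\Gamma_\mu=-\Gamma_\mu^2$, and each column of $\Gamma_\mu$ satisfies the hypothesis of Lemma 5.

*The measure.* Let $\nu_0$ give mass $1/d_j$ to each singleton $\{j\}\subseteq U$. Let $\nu_1$ be the measure on nonempty sets defined by

$$\nu_1(T)=\int_{K^{-2}}^1\ \sum_{j\in U}\int_0^\infty t\,\mathbf 1\big[\{v:\Gamma_\mu(v,j)>t\}=T\big]\,dt\,d\mu .$$

By Cauchy–Schwarz at each node, $\nu_0$ has load at most $2$. By the second bound in Lemma 5 and by (6), $\nu_1$ has load at most $\int_{K^{-2}}^1d\mu/\mu=2\log K$. Hence

$$\nu=\frac\varepsilon4\,\nu_0+\frac{\varepsilon}{4\log K}\,\nu_1$$

has load at most $\varepsilon$. We use the law that Lemma 4 assigns to $\nu$. The second bound of the theorem follows from $\nu[i,1]\ge\varepsilon/(4d_i)$.

*Mass of small sets.* Fix $i$ and $k$, and put $\tau=1/(4k\mu)$. By (6), every level set with $t\ge\tau$ has at most $4k$ nodes. For $x\ge0$, we have $(x^2-\tau^2)_+\ge x^2-\tau x$. Thus, for $K^{-2}\le\lambda\le1$,

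$$\begin{aligned}
\nu_1[i,4k]&\ge\frac12\int_\lambda^1\sum_j\big(\Gamma_\mu(i,j)^2-\tau^2\big)_+\,d\mu\\
&\ge\frac12\int_\lambda^1\Big((\Gamma_\mu^2)(i,i)-\frac1{4k\mu^2}\Big)d\mu\\
&\ge\frac12\Big(\Gamma_\lambda(i,i)-\Gamma_1(i,i)-\frac1{4k\lambda}\Big).
\end{aligned}$$

As in (2), we have the variational formula

$$\frac1{\Gamma_\lambda(i,i)}=\min\Big\{\sum_e(\nabla_ef)^2+\lambda\|f\|_2^2:\ f_i=1,\ f|_S=0\Big\}.\tag{7}$$

For $\lambda=1$, each neighbor $j$ of $i$ contributes $(1-f_j)^2+f_j^2\ge1/2$. So $\Gamma_1(i,i)\le2/d_i$, and adding $\nu_0$ yields

$$(\nu_0+\nu_1)[i,4k]\ge\frac12\Big(\Gamma_\lambda(i,i)-\frac1{4k\lambda}\Big).\tag{8}$$

For $\lambda>1$, we have $\Gamma_\lambda(i,i)\le2/d_i$, so $\nu_0$ alone gives (8). Hence (8) holds for all $\lambda\ge K^{-2}$.

*Choice of scale.* Let $T$ attain $\rho=\rho_i(k)$, and set $\lambda=1/(k\rho)$. By Lemma 1, $\lambda\ge k^{-2}\ge K^{-2}$. The vector $f=\Delta_T^{-1}\delta_i/\rho$ satisfies $f_i=1$, $0\le f\le\mathbf 1_T$ and $\sum_e(\nabla_ef)^2=1/\rho$. Using it in (7) gives

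$$1/\Gamma_\lambda(i,i)\le1/\rho+\lambda k=2/\rho.$$

The right side of (8) is therefore at least $\frac12(\rho/2-\rho/4)=\rho/8$. Since $\log K\ge1$, we obtain $\nu[i,4k]\ge\varepsilon\rho/(32\log K)$. Lemma 4 gives the first bound. ∎

### A.5 Theorem 4

*Proof of (a).* For $k=m/4$, condition (4) gives $\exp(-\kappa k)=\sqrt\varepsilon\ge\varepsilon k\ge\varepsilon\rho_i(k)$. Theorem 2 yields the lower bound.

For the upper bound, Lemma 2 gives $\sum_e\nabla_eu\le192m$ for either value of $k_i$. Since $192m\varepsilon\le1/8$, a homogeneous node has $\beta_i\ge1/2$. The first term in Theorem 1 is then at most $64\varepsilon\rho_i(192m)$, and at most $64\varepsilon/d_i$ when $d_i\ge192m$.

Write $k_i=192mx$ with $x\ge1$. The second term is at most

$$C\varepsilon^{3x}\le\varepsilon^{3x-1}\le\varepsilon^2/x\le\varepsilon/k_i\le\varepsilon/d_i\le\varepsilon\rho_i(192m).$$

*Proof of (b).* Apply Theorem 3 with $K=m$ and $k=m/16$. Here $\exp(-4\kappa k)=\sqrt\varepsilon\ge\varepsilon\rho_i(k)$ and $\exp(-\kappa)=\varepsilon^{2/m}\ge\varepsilon$. Both minima are therefore attained by their first entries.

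*Proof of (c).* On a large torus, let $r$ be the largest integer with $(2r+1)^2\le m/16$. The squares of radii $h=0,\dots,r$ around $i$ have disjoint boundaries with $8h+4$ edges. In (2), let $f$ drop by $1/(8h+4)$ across the $h$-th boundary. This gives

$$\rho_i(m/16)\ge\sum_{h=0}^r\frac1{8h+4}\ge\frac18\log(2r+3)\ge\frac1{16}\log(m/16).$$

Now let $b=\lceil\sqrt{32m}\rceil$ and $k=b^2\le64m$. Take the side of the torus to be a multiple of $b$, and tile it with $b\times b$ boxes. Classify each node by the uniform vote over its box.

A set $T$ of at most $k/2$ nodes in a box has at least $\sqrt{|T|/2}$ boundary edges inside the box. To see this, we may assume by symmetry that $T$ meets at least $\sqrt{|T|}$ rows. If it contains no full row, each of these rows has a boundary edge. Otherwise, $T$ meets all $b$ columns and contains at most half of them, giving at least $b/2\ge\sqrt{|T|/2}$ boundary edges.

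Let $H$ count the unreliable edges in a box, and let $Z$ count its nodes outside a most frequent class. Each class has at most $H$ boundary edges in the box, and these counts sum to at most $2H$. Hence $Z\le4H^2$.

The box has at most $2k$ edges, and $k\varepsilon\le1/4$. So (1) gives $\mathbb EH^2\le2k\varepsilon+(2k\varepsilon)^2\le3k\varepsilon$. By Markov's inequality and Lemma 3 with $\gamma=1/2$, the average error is at most

$$\frac{\mathbb EZ}{k}+\mathbb P(Z>k/4)+C\exp\Big(-\frac k{16\sigma^2}\Big)\le12\varepsilon+48\varepsilon+\varepsilon.\qquad∎$$

### A.6 Theorem 5

*Proof of the upper bound.* Consider flows from $i$ in which each edge has capacity $\lceil m\rceil$. Each test node absorbs at most one unit, and training nodes absorb any amount. By the max-flow min-cut theorem, the maximum value is

$$k=\min_{i\in T\subseteq U}\big(|T|+\lceil m\rceil\,|\partial T|\big)\ge mF_i .$$

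Choose an integral maximum flow of least total length, and decompose it into $k$ paths. Let $W$ be the set of their endpoints. Every node on these paths lies in $W$, since otherwise we could shorten a path by ending it there. In particular, $i\in W$ and $|W|\le k$. Let $q_j$ be the fraction of the paths that end at $j$. Our classifier is the $q$-vote.

Let $T$ be the cluster of $i$ formed by reliable edges inside $W$, and let $b$ be the number of edges from $T$ to $W\setminus T$. All $b$ edges are unreliable. If $q(T)<3/4$, more than $k/4$ paths cross them, so

$$b\ge\frac{k}{4\lceil m\rceil}\ge\frac{F_i}8.$$

At most $\binom{k+b}{b}$ connected subsets of $W$ contain $i$ and have $b$ boundary edges in $W$. Indeed, explore such a set from $i$ in a fixed order, recording whether each new neighboring node belongs to it. The record determines the set and has at most $k$ positive and $b$ negative answers. It can be padded injectively to exactly these counts.

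In the relevant range of $b$,

$$\binom{k+b}b\le\big(\mathrm e(1+4\lceil m\rceil)\big)^b\le(12m)^b\le\varepsilon^{-b/2}.$$

By independence and a union bound,

$$\mathbb P\big(q(T)<3/4\big)\le\sum_{b\ge F_i/8}\varepsilon^{b/2}\le2\varepsilon^{F_i/16}.$$

Otherwise, class $Y_i$ has weight at least $3/4$. Lemma 3 then bounds the error by $C\exp(-k/(16\sigma^2))\le C\varepsilon^{F_i/16}$.

*Proof of the lower bound.* Let $T$ attain $F_i$. With probability $\varepsilon^{|\partial T|}$, all edges of $\partial T$ are unreliable. Given this event, the divide-and-color law is invariant under $Y\mapsto Y+\mathbf 1_T\pmod C$. This shift changes $Y_i$ and fixes the training labels.

Apply (5) with $p=\exp(-\kappa|T|)=\varepsilon^{2|T|/m}$. For any labeling $y'$, the errors of a classifier under $y'$ and $y'+\mathbf 1_T$ sum to at least $\mathbb E_0\min\{1,\Lambda\}\ge\frac34p$. Averaging over $y'$ gives

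$$\mathrm{err}_i\ge\tfrac38\,\varepsilon^{|\partial T|+2|T|/m}\ge\tfrac38\,\varepsilon^{2F_i}.\qquad∎$$

### A.7 Theorem 6

*Proof.* For an integer $t\ge2$, take a complete bipartite graph with sides $V_1,V_2$ of size $t^2$. Attach $t$ leaves to each node of $V_2$, and call the set of these leaves $V_3$. Attach one further leaf $i$ to a node $a\in V_1$.

Set $\sigma=t\log t$ and $\varepsilon=t^{-6}$. Then $m=6t^2\log^3t$ and $N>t^3$, so (4) holds for large $t$. By Theorem 4(a) and Lemma 1, the sandpile error is $O(\varepsilon m)$, which tends to zero.

Let $v=h\mathbf 1_{V_1\setminus\{a\}}+\mathbf 1_{V_3}$, where $h=t^2$ for $P_{\rm rw}$ and $h=t$ for $P_{\rm sym}$. Right multiplication by $P$ sends:

- $\delta_i$ to a multiple of $\delta_a$;
- $\delta_a$ into the span of $\delta_i$ and $\mathbf 1_{V_2}$;
- $\mathbf 1_{V_2}$ into the span of $\delta_a$ and $v$;
- $v$ to a multiple of $\mathbf 1_{V_2}$.

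Every row $(P^l)_i$ therefore lies in the span of these four orthogonal vectors. The classifier sees only the projection of $X$ onto this span. The projection of $\mathbf 1$ has squared norm

$$2+t^2+\frac{(\sum_jv_j)^2}{\|v\|_2^2}\le2+t^2+\frac{(2ht^2)^2}{h^2t^2/2}\le10t^2.$$

Both constant labelings belong to $\mathcal P(y,\varepsilon)$. Under them, the projected features are isotropic Gaussians with variance $\sigma^2$ whose means are at most $\sqrt{20}\,t$ apart. Under one of the two, the classifier errs with probability at least $\Phi(-\sqrt5\,t/\sigma)$, where $\Phi$ is the standard normal distribution function. This tends to $1/2$. ∎

## Appendix B: Limitations and Future Directions

**Parameter range.** Theorems 1–3 hold for every $\varepsilon$, but the characterizations with absolute constants require (4). We do not determine the optimal error when features are so weak that a classifier must aggregate across many unreliable edges. The two sides of Theorem 4(a) also evaluate $\rho_i$ at sizes that differ by a constant factor, and $\rho_i$ can jump between these sizes.

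**Label model.** The $1/d$ law is a worst case over weakly correlated failures. Particular distributions can be much easier, as Theorem 5 shows. Our upper bounds do not exploit systematic heterophily.

**Training.** The lower bounds allow arbitrary training. The upper bounds assume calibrated feature scores and compute a separate local filter for each node. We do not analyze gradient descent, and we report no experiments.
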